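# On lower bounds for approximating planar triangulations and grids by tree metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Konjevod, Ravi and Salman [Inform. Process. Lett. 80 (2001) 213–219] approximated planar graphs with unit edge lengths by random tree metrics with distortion $O(\log \operatorname{diam} G)$, and proved a matching lower bound for the square grid. We prove a lower bound for *every* planar triangulation with unit lengths: if it has $n$ vertices and treewidth $t$, its distortion is $\Omega(\log n/\log(2+n/t^2))$. A construction shows that this is optimal for triangulations with at most $n$ vertices and treewidth at least $t$, whenever $n/t^2$ exceeds an absolute constant. We also prove an $O(\log t)$ upper bound for triangulations, and show that the $m\times m$ grid with arbitrary lengths in $[1,W]$, $W\ge2$, needs distortion $\Omega(\log m/\log W)$. Finally, for large unit grids we raise the lower bound from about $\frac1{2048}\ln m$ to $1.172\ln m$, and show that $1.404\ln m$ is achievable.

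*Keywords:* Metrics; Tree metrics; Planar graphs; Treewidth; Probabilistic approximations; Lower bounds

## 1. Introduction

### 1.1. Tree approximations of planar graphs

Many optimization problems become easier when the metric of a graph is replaced by a random tree metric that never shortens a distance. The *distortion* is the largest factor by which a distance grows in expectation. Following Alon et al. [1] and Bartal [2], Fakcharoenphol, Rao and Talwar [8] achieved distortion $O(\log n)$ for all $n$-point metrics.

For planar graphs with unit lengths, Konjevod, Ravi and Salman [13] obtained distortion $O(\log\operatorname{diam}G)$. Extending a theorem of [1] on spanning trees, they also showed that the $m\times m$ grid needs distortion $\frac1{2048}\ln m-O(1)$. For spanning trees, Köhler et al. [12] raised the coefficient by a factor of 325, to about $0.16$. The best construction we know of, by Liebchen et al. [18], gives a coefficient of about $1.41$.

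Logarithmic lower bounds are also known for certain series-parallel graphs [11], for hosts more general than trees [4], and for embedding the transportation metric of the grid in $L_1$ [10]. All of these concern specially chosen graphs. They do not say whether the grid is hard because it is a large two-dimensional surface, or because it is flat. Tilings of the hyperbolic plane have bounded distortion [9,15], but their balls grow exponentially.

The closest general result we know is due to Benjamini and Georgakopoulos [3]: a triangulation that is not quasi-isometric to a tree contains, for every $r$, a ball of radius $r$ with more than $r^2$ vertices.

### 1.2. Our results

All triangulations in this paper are finite and planar, and have unit lengths. Our main result is that, for $n/t^2$ above an absolute constant, the least distortion of a triangulation with at most $n$ vertices and treewidth at least $t$ is
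$$\Theta\!\left(\frac{\log n}{\log (n/t^2)}\right).$$
We also show that no triangulation of treewidth $t$ needs more than $O(\log t)$. Both the lower bound and this upper bound fail for planar graphs with long faces.

The lower bound comes from improving the exponent 2 of [3]. If a triangulation has distortion $\alpha$, then some ball of radius $r$ has $\Omega(r^{2+c/\alpha})$ vertices, for all $r$ up to the order of the treewidth. Here $c>0$ is an absolute constant.

Quadratic growth is therefore a threshold. Triangulations whose balls have size $O(r^2)$ have distortion $\Theta(\log t)$. With balls of size $O(r^{2+\varepsilon})$, where $0<\varepsilon\le1$, a family of unbounded treewidth can have distortion $O(1/\varepsilon)$, and this order is optimal.

The same argument shows how little the grid bound depends on unit lengths. For lengths in $[1,W]$, $W\ge2$, comparison with the unit grid gives $\Omega((\log m)/W)$. We obtain $\Omega(\log m/\log W)$, and match it when $m=b^k+1$ and $W=256^k$ for integers $b\ge2$, $k\ge1$.

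Finally, a separate argument with winding numbers multiplies the constant of [13] for the unit grid by 2400, and that of [12] by more than 7. We do not find the exact constant, but we show that less than 20% remains to be gained.

## 2. Approximation of triangulations via contours

Graphs are finite and connected, with positive edge lengths. We write $d$ or $d_G$ for the distance, $B(v,r)$ for the closed ball, and $\Gamma_m$ for the grid with $m\times m$ vertices. A vertex set is *connected* if it is nonempty and induces a connected subgraph. Diameters of sets are always weak, that is, measured by $d$. The base of $\log$ is 2.

**Definition 2.1.** A tree $T$ with nonnegative edge lengths *dominates* $G$ if $V(T)\supseteq V(G)$ and $d_T\ge d$ on $V(G)$. Let $\alpha(G)$ be the least $\alpha$ such that some random dominating tree satisfies $\mathbf E[d_T(x,y)]\le\alpha\, d(x,y)$ for all $x,y\in V(G)$.

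To bound $\alpha(G)$ from above, it suffices to compare $\mathbf E[d_T(x,y)]$ with the length of $xy$ for each edge $xy$. Joining dominating trees at shared vertices of $G$, or by edges of $G$, preserves domination. We use three known results.

**Theorem 2.2.**

1. [8] *Every metric on at most $M$ points, $M\ge2$, has a random dominating tree with distortion $O(\log M)$.*
2. [13] *A planar graph $G$ with unit lengths and diameter at most $D$, $D\ge2$, has $\alpha(G)=O(\log D)$.*
3. [6] *If a planar graph with unit lengths has a tree decomposition whose bags have diameter at most $D$, then its treewidth is $O(D)$.*

**Definition 2.3.** A *mesh* is a graph with edge lengths in $(0,1]$ in which every cycle is a sum of triangles modulo 2.

Let $X$ be a connected set in a mesh, let $s\ge0$, and let $U$ be a component of the subgraph induced by $\{v:d(X,v)>s\}$. The *contour* of $U$ is the set of vertices outside $U$ with a neighbor in $U$. We call it an *$s$-contour of $X$*. If $X'$ is connected and $d(X,X')>s$, then $S(X,X',s)$ denotes the contour of the component containing $X'$.

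Every triangulation is a mesh, but a mesh need not be planar. The next lemma is a form of an observation of Timár [19].

**Lemma 2.4.** *The contour $S$ of $U$ is connected, and $s-1<d(X,v)\le s$ for all $v\in S$. Every connected set meeting $X$ and $U$ meets $S$.*

**Proof.** Only the connectivity needs an argument. The set $\{v:d(X,v)\le s\}$ is connected, and each component of its complement is adjacent to it. Hence $V(G)\setminus U$ is connected.

Suppose that $S$ splits into nonempty sets $S_1,S_2$ with no edge between them. Let $E_i$ be the set of edges from $S_i$ to $U$. A triangle has zero or two edges leaving $U$. In the second case their ends in $S$ are equal or adjacent. So every triangle, and hence every cycle, contains an even number of edges of $E_1$.

Now take one edge of $E_1$ and one of $E_2$, and join them by a path inside $U$ and a path outside $U$. This cycle has exactly one edge of $E_1$, a contradiction. □

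**Definition 2.5.** An *$r$-frame* consists of connected sets $X,X',Y,Y'$ such that each of $X,X'$ meets each of $Y,Y'$, and
$$d(X,X')\ge r,\qquad d(Y,Y')\ge r.$$
A vertex $p$ is *$r$-thick* if $B(p,14r)$ contains an $r$-frame.

The next two lemmas say that a frame gives long contours, and that a long contour has smaller frames all along it.

**Lemma 2.6.** *Let $X,X',Y,Y'$ be an $R$-frame in a mesh, and let $0\le s,s'<R$. Then $S(X,X',s)$ and $S(Y,Y',s')$ intersect, and both have diameter at least $R$. The mesh has treewidth at least $R-1$.*

**Proof.** By Lemma 2.4, both $Y$ and $Y'$ meet $S(X,X',s)$. This connected set therefore has diameter at least $R$ and meets $S(Y,Y',s')$. The other diameter bound is symmetric.

Let $s,s'$ range over the integers in $[0,R)$. The sets $S(X,X',s)\cup S(Y,Y',s')$ are connected and intersect pairwise, so in any tree decomposition some bag meets them all. That bag meets every contour in one of the two families. The contours in a family are disjoint, so the bag has at least $R$ vertices. □

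**Lemma 2.7.** *Let $r\ge1$ and $s\ge3r$. If an $s$-contour $S$ of $X$ has diameter at least $18r$, then every $p\in S$ is $r$-thick.*

**Proof.** Some vertex of $S$ is at distance at least $9r$ from $p$. Follow a path in $S$ towards it, stopping at the first vertex $q$ with $d(p,q)\ge9r$. The resulting path $P$ lies in $B(p,10r)$.

The set $Z=\{v:d(X,v)\le s-3r\}$ is connected, and $d(P,Z)>3r-1\ge2r$. Put $P'=S(P,Z,2r)$. Then $d(P,P')>2r-1\ge r$ and $P'\subseteq B(p,12r)$.

Follow shortest paths from $p$ and from $q$ to $X$, stopping each at its first vertex in $Z$. These paths $Y,Y'$ have length at most $3r+1\le4r$. So they lie in $B(p,14r)$, and $d(Y,Y')\ge r$. Each meets $P$ and $Z$, and hence $P'$. Thus $P,P',Y,Y'$ is an $r$-frame. □

Fix a vertex $o$ of a triangulation of treewidth $t$. Let $\beta\ge2$ be the least integer bounding the diameters of all $s$-contours of $\{o\}$, for $s=0,1,\dots$. The first assertion below is essentially known [5–7].

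**Lemma 2.8.** *We have $\beta=\Theta(t)$. For each $1\le r\le\beta/18$, there is an $r$-thick vertex.*

**Proof.** If $\beta\ge18$, some $s$-contour has diameter $\beta$, and then $s\ge\beta/2$. Lemma 2.7 gives the thick vertices, and Lemma 2.6 gives $\beta=O(t)$.

For the converse, take each integer $s\ge0$ and each component $U$ of $G-B(o,s)$. Form a bag from the contour of $U$ and the set $U\cap B(o,s+1)$. Arrange the bags by inclusion of the components, under a root bag $\{o\}$.

Every edge lies in a bag. A vertex at distance $s+1$ from $o$ occurs only in the bag of its component of $G-B(o,s)$ and in children of that bag. Likewise, $o$ occurs only in the root and its children. So this is a tree decomposition. Its bags have diameter at most $\beta+2$, and Theorem 2.2(3) gives $t=O(\beta)$. □

**Theorem 2.9.** *Every triangulation $G$ of treewidth $t$ has $\alpha(G)=O(\log t)$.*

**Proof.** As in [13], we cut breadth-first layers at a random offset. Choose $\eta$ uniformly from $\{0,\dots,\beta-1\}$. The clusters are $B(o,\eta)$ and the sets $U\cap B(o,s+\beta)$, where $s\in\{\eta,\eta+\beta,\dots\}$ and $U$ is a component of $G-B(o,s)$.

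Each vertex in the cluster of $U$ is within $\beta$ of the contour of $U$, so all clusters have diameter at most $3\beta$. The contour of $U$ lies in a single cluster, which we call the parent. An edge between two clusters joins a cluster to its parent, and a given edge is of this kind with probability at most $1/\beta$.

The ball of radius $6\beta$ around a vertex of a cluster contains all shortest paths between vertices of that cluster. Theorem 2.2(2), applied to this ball, gives a random tree for the cluster with distortion $O(\log\beta)$. Join it to the tree of the parent by one fixed edge of $G$.

Given $\eta$, the ends of an edge are at expected tree distance $O(\log\beta)$ if they lie in one cluster, and $O(\beta\log\beta)$ otherwise. Averaging over $\eta$ and using Lemma 2.8 completes the proof. □

## 3. Triangulations with small distortion

We build our examples by repeatedly filling faces with grids. The boundary of a face will be much cheaper to travel along than the grid inside it. A new edge then inherits only half of the distortion accumulated so far.

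The first lemma is a simple case of the gentle partitions of Lee and Naor [16]. The second is a variant of the peeling lemma of Lee and Sidiropoulos [17]. For a map $\pi$ on vertices, put
$$J_\pi(x,y)=\begin{cases}d(x,\pi x)+d(y,\pi y)&\text{if }\pi x\ne\pi y,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.1.** *Let $Q$ be a square grid with unit lengths and boundary cycle $\partial Q$. There is a random map $\pi:V(Q)\to V(\partial Q)$, fixing $V(\partial Q)$, such that every edge $xy$ satisfies*
$$\mathbf E[J_\pi(x,y)]\le60,\qquad \mathbf E[d_{\partial Q}(\pi x,\pi y)]\le122.$$

**Proof.** Let $h(x)=d(x,\partial Q)$. For each $j\ge0$, choose $h_j$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$. Also partition $Q$ into blocks by a uniformly shifted tiling with $2^j\times2^j$ squares of vertices. All choices are independent. Assign to each block a boundary vertex nearest to it.

For an interior vertex $x$, let $j(x)$ be the least $j$ with $h(x)\le h_j$. Let $\pi x$ be the vertex assigned to the block of $x$ in partition $j(x)$. If $2^i\le h(x)<2^{i+1}$, then $j(x)\in\{i,i+1\}$. Hence $h(x)/2<2^{j(x)}\le2h(x)$, and $d(x,\pi x)\le5h(x)$.

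Consider an edge with $h=h(x)\le h(y)$. If $h=0$, then $J_\pi(x,y)\le5$. Otherwise $j(x)\ne j(y)$ requires $h_i=h$, which has probability at most $2/h$. Given $j(x)=j(y)$, the two blocks differ with probability at most $2/h$. Thus
$$\mathbf E[J_\pi(x,y)]\le\frac4h\cdot5(2h+1)\le60.$$
It follows that $\mathbf E[d(\pi x,\pi y)]\le61$. Finally, $d_{\partial Q}\le2d$ on the boundary. □

**Lemma 3.2.** *Let $H$ be a connected subgraph of $G$, and let $M,C\ge2$. Let $\pi:V(G)\to V(H)$ be a random map that fixes $V(H)$ and has fibers of size at most $M$. Suppose that every edge $xy$ outside $H$, of length $w$, satisfies*
$$\mathbf E[d_H(\pi x,\pi y)]\le w/2,\qquad \mathbf E[J_\pi(x,y)]\le Cw.\tag{1}$$
*Obtain $G'$ from $G$ by subdividing edges outside $H$, keeping the total length of each. Then*
$$\alpha(G')\le\max\{\alpha(H),\ \alpha(H)/2+O(C\log M)\}.$$

**Proof.** Independently sample $\pi$ and a tree for $H$ with distortion $\alpha(H)$. For each $z\in V(H)$, sample a tree for $(\pi^{-1}(z),d_G)$ by Theorem 2.2(1), and attach it at $z$. Tree distances within $H$ do not change. The ends of an edge $xy$ outside $H$ are at expected tree distance at most
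$$\alpha(H)\,\mathbf E[d_H(\pi x,\pi y)]+O(\log M)\bigl(w+\mathbf E[J_\pi(x,y)]\bigr)\le aw,$$
where $a=\alpha(H)/2+O(C\log M)$.

If $xy$ is subdivided, independently delete one edge of its path, with probability proportional to length. Attach the two remaining pieces at $x$ and $y$. A path edge of length $w'$ then has expected tree distance at most $w'+(w'/w)(w+aw)=(a+2)w'$. □

Our first example is a grid with a hierarchy of fast lines. Similar weightings have been studied in connection with road networks [14].

**Theorem 3.3.** *For integers $b\ge2$ and $k\ge1$, the grid $\Gamma_{b^k+1}$ can be given lengths in $[1,256^k]$ so that its distortion is $O(\log b)$.*

**Proof.** Number the rows and the columns from $0$ to $b^k$. The *rank* of a line is the least $i\ge0$ such that $b^{k-i}$ divides its number. Give its edges length $256^i$. Let $H_i$ be the union of the lines of rank at most $i$. Then $H_0$ is a cycle, and deleting a random edge shows that $\alpha(H_0)\le2$.

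In each cell of $H_{i-1}$, the graph $H_i$ forms a subdivided copy of $\Gamma_{b+1}$. Its inner edges have length $w=256^ib^{k-i}$, and its boundary edges have length at most $w/256$. Apply Lemma 3.1 in each cell. Since $122/256<1/2$, we obtain (1) with $C=60$ and fibers of size $O(b^2)$. Lemma 3.2 gives
$$\alpha(H_i)\le\max\{\alpha(H_{i-1}),\ \alpha(H_{i-1})/2+O(\log b)\}.\tag{2}$$
By induction, $\alpha(H_k)=O(\log b)$. □

**Theorem 3.4.** *For integers $b\ge2$ and $k\ge1$, there is a triangulation $G$ such that*

1. *$G$ has at most $2^{11}(2^{31}b^2)^k$ vertices and treewidth at least $b^k/129-1$,*
2. *$|B(v,r)|\le C_b\,r^{2+31/\log b}$ for all $v$ and all $r\ge1$, where $C_b$ depends only on $b$, and*
3. *$\alpha(G)=O(\log b)$.*

**Proof.** Let $G_0$ be a 4-cycle on the sphere. To obtain $G_i$ from $G_{i-1}$, first replace every edge by a path of $b$ unit edges. Inside each face, now bounded by a cycle $z_0,\dots,z_{L-1}$, draw a unit square grid $Q$ with boundary $q_0,\dots,q_{256L-1}$. Add a unit *spoke* $z_aq_{256a}$ for each $z_a$ that is not a vertex of $G_{i-1}$.

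Every $G_i$ has maximum degree at most 4. Its faces are bounded by cycles of length 4, 259 or 516. Let $G$ be obtained from $G_k$ by adding a vertex inside each face, adjacent to all vertices of that face.

*Size and treewidth.* In one step a face is replaced by at most $(64\cdot516b)^2+516b\le2^{31}b^2$ faces. Hence a closed face of $G_{k-j}$ contains at most $517(2^{31}b^2)^j$ vertices of $G$. Taking $j=k$ bounds the size of $G$.

Let $H_i\subseteq G_k$ be the copy of $G_i$ in which every edge has become a path of length $b^{k-i}$. A path through $Q$ between two spokes is at least 128 times as long as the shorter route along the face boundary. So $H_{i-1}$ is isometric in $H_i$, and hence in $G_k$.

Passing from $G_k$ to $G$ shrinks distances by a factor of at most $258/2=129$. The four sides of $H_0$ therefore form a $(b^k/129)$-frame in $G$. Lemma 2.6 gives the treewidth bound.

*Growth.* Let $j$ be the least integer with $b^j\ge258r$. If $j>k$, use the bound on the size of $G$. Otherwise consider the closed faces of $G_{k-j}$. Either $B(v,r)$ lies in one of them, or it meets the boundary of each face that it meets.

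Any two vertices of $H_{k-j}$ in the ball are within distance $258r\le b^j$ in $H_{k-j}$. As $G_{k-j}$ has degree at most 4, the ball is covered by $O(1)$ of these faces. It thus has $O((2^{31}b^2)^j)$ vertices. Since $b^j<258br$, this proves the growth bound.

*Distortion.* We apply Lemma 3.2 to $H_{i-1}$ together with the grids and spokes of step $i$, whose edges have length $w=b^{k-i}$ before subdivision. In each face, sample the map $\pi$ of Lemma 3.1 and an independent uniform $\sigma\in\{0,\dots,255\}$. For $x\in V(Q)$ with $\pi x=q_a$, set
$$\pi'x=z_{\lfloor(a+\sigma)/256\rfloor},$$
with the index taken modulo $L$. Let $\pi'$ fix $H_{i-1}$.

The two ends of a spoke have the same image. For an edge $xy$ of $Q$, averaging over $\sigma$ and then over $\pi$ gives
$$\mathbf E[d_{H_{i-1}}(\pi'x,\pi'y)]\le122w/256.$$
Also $d(\pi x,\pi'x)=O(w)$, and $\pi x=\pi y$ implies $\pi'x=\pi'y$. Hence $\mathbf E[J_{\pi'}(x,y)]=O(w)$. The fibers have size $O(b^2)$, so (2) holds again and $\alpha(G_k)=O(\log b)$.

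Finally, attach each vertex of $V(G)\setminus V(G_k)$ to the tree at one of its neighbors. This shows that $\alpha(G)\le1+258\,\alpha(G_k)$. □

## 4. Lower bounds

In this section we show that the examples above are optimal. A frame in a mesh always contains quadratically many smaller frames in its neighborhood. We show that when the distortion is small, there are more by a logarithmic factor. Over a sufficiently large range of scales, this gain outweighs all constant losses and can be iterated.

Contours may cross each other in a complicated order. We therefore need a version of the grid bound of [1,13] that ignores the order of points along a row. For $A\subseteq V(T)$, let $T(A)$ be the total length of the smallest subtree containing $A$.

**Lemma 4.1.** *Let $K=2^k$ for an integer $k\ge0$. Suppose that vertices $p_{ij}$, $1\le i,j\le K$, of a tree $T$ satisfy*
$$d_T(p_{ij},p_{i'j'})\ge\max\{|i-i'|,|j-j'|\}.$$
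*Then the sum of $T(A)$ over all rows and columns $A$ of this array is at least $kK^2/8$.*

**Proof.** Let $w_e$ be the length of a tree edge $e$. Deleting $e$ splits the array in two. Let $a_e$ be the size of the smaller part.

As in [1], the edge splits at least $\sqrt{a_e}$ rows and columns. Indeed, if one part contains no full line, then every line it meets is split, and it meets at least $2\sqrt{a_e}$ lines. Otherwise the two parts contain parallel full lines, and all $K$ perpendicular lines are split. So the sum in the lemma is at least $\sum_ew_e\sqrt{a_e}$.

For each $q\in\{1,2,4,\dots,K/2\}$, divide the array into $q^2$ classes according to $(i,j)$ modulo $q$. A class $A$ has $(K/q)^2\ge4$ points at mutual distance at least $q$. A tour around its subtree traverses each edge twice, so $T(A)\ge K^2/(2q)$.

The edge $e$ lies in at most $\min\{a_e,q^2\}$ of these subtrees. Summing over the classes and dividing by $q$ gives
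$$\sum_ew_e\min\{a_e/q,\ q\}\ge K^2/2.$$
Now sum over the $k$ values of $q$, and use $\sum_q\min\{a/q,q\}\le4\sqrt a$. □

**Lemma 4.2.** *Let $G$ be a mesh with $\alpha=\alpha(G)$. Let $r\ge1$, $K=2^k$ and $R\ge35Kr$. If $p$ is $R$-thick, then $B(p,15R)$ contains at least*
$$K^2\max\{1,\ k/(33\alpha)\}$$
*$r$-thick vertices at mutual distance at least $33r$.*

**Proof.** Let $X,X',Y,Y'$ be an $R$-frame in $B(p,14R)$. For $1\le i,j\le K$, put
$$S_i=S(X,X',34ir),\qquad S'_j=S(Y,Y',34jr).$$
These contours lie in $B(p,15R)$. By Lemmas 2.6 and 2.7, all their vertices are $r$-thick, and we can choose $p_{ij}\in S_i\cap S'_j$. Lemma 2.4 gives
$$d(S_i,S_{i'})\ge33r|i-i'|,\qquad d(S'_j,S'_{j'})\ge33r|j-j'|.\tag{3}$$

For each of the $2K$ contours $S$, extend its $K$ chosen points to a maximal set $N_S\subseteq S$ with mutual distances at least $33r$. Every vertex of $S$ is within $33r$ of $N_S$, and $S$ is connected. So $N_S$ can be connected by $|N_S|-1$ pairs, each at distance at most $66r+1\le67r$. A random dominating tree $T$ with distortion $\alpha$ therefore satisfies
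$$\mathbf E[T(N_S)]\le67r\alpha|N_S|.$$

On the other hand, (3) and Lemma 4.1 show that every dominating tree satisfies
$$\sum_ST(N_S)\ge33r\cdot kK^2/8.$$
Hence $\sum_S|N_S|\ge2kK^2/(33\alpha)$.

In one of the two families of contours, the sets $N_S$ thus have total size at least $kK^2/(33\alpha)$. Their total size is also at least $K^2$. By (3), their union has mutual distances at least $33r$. □

**Theorem 4.3.** *Let $G$ be a mesh, and let $c=10^{-5}$. If $R\ge1$ and $p$ is $R$-thick, then*
$$|B(p,16R)|\ge10^{-4}R^{2+c/\alpha(G)}.$$

**Proof.** Write $\alpha=\alpha(G)\ge1$. Let $v(r)$ be the minimum of $|B(x,16r)|$ over all $r$-thick vertices $x$, or $\infty$ if there are none. The balls of radius $16r$ around the vertices found in Lemma 4.2 are disjoint and lie in $B(p,16R)$. Thus
$$v(R)\ge K^2\max\{1,k/(33\alpha)\}\,v(r)\qquad(r\ge1,\ K=2^k,\ R\ge35Kr).\tag{4}$$

First take $r=1$ and $K$ as large as allowed. This gives $v(R)\ge(R/70)^2$ for $R\ge35$, and the same bound is trivial for $1\le R<35$.

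Next take $k=\lceil2\cdot33\cdot35^2\alpha\rceil$ and $\Lambda=35\cdot2^k$. Then (4) gives $v(\Lambda r)\ge2\Lambda^2v(r)$ for all $r\ge1$. With $j=\lfloor\log R/\log\Lambda\rfloor$, we obtain
$$v(R)\ge(2\Lambda^2)^j\,v(R/\Lambda^j)\ge2^j(R/70)^2\ge R^{2+1/\log\Lambda}/9800.$$
Finally, $\log\Lambda\le10^5\alpha$. □

**Theorem 4.4.** *Every triangulation $G$ with at most $n$ vertices and treewidth at least $t\ge1$ has*
$$\alpha(G)=\Omega\!\left(\frac{\log n}{\log(2+n/t^2)}\right).$$
*There is an absolute constant $C_0$ such that, whenever $n\ge C_0t^2$, some such triangulation attains this bound up to a constant factor.*

**Proof.** If $t$ exceeds an absolute constant, Lemma 2.8 gives an $R$-thick vertex with $R=\Theta(t)$ and $R\ge2$. By Theorem 4.3, $R^{c/\alpha(G)}=O(n/t^2)$. Together with $\alpha(G)\ge1$, this gives, for all $t$,
$$\alpha(G)=\Omega\!\left(1+\frac{\log t}{\log(2+n/t^2)}\right).$$
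The stated bound follows because $\log n\le2\log t+\log(2+n/t^2)$.

For the construction, let $t'=129(t+1)$. Let $k$ be the largest integer with $2^{11+33k}(t')^2\le n$. If $C_0$ is large enough, then $k\ge1$ and $k=\Theta(\log(n/t^2))$. Apply Theorem 3.4 with $b=\lceil(t')^{1/k}\rceil$, so that $2\le b\le2(t')^{1/k}$.

The resulting triangulation has at most $n$ vertices and treewidth at least $t$. Its distortion is $O(1+(\log t')/k)=O(\log n/\log(n/t^2))$. □

**Corollary 4.5.** *Let $\mathcal F$ be a family of triangulations of unbounded treewidth. Suppose that, for some constant $A$, all their balls satisfy $|B(v,r)|\le Ar^{2+\varepsilon}$ for $r\ge1$.*

1. *If $\varepsilon=0$, every $G\in\mathcal F$ of treewidth $t$ has $\alpha(G)=\Theta(\log t)$, with constants depending only on $A$.*
2. *If $0<\varepsilon\le1$, then $\sup_{G\in\mathcal F}\alpha(G)\ge c/\varepsilon$. For each such $\varepsilon$, some such family has distortion $O(1/\varepsilon)$ throughout.*

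**Proof.** For large $t$, Lemma 2.8 and Theorem 4.3 give $R^{c/\alpha(G)}=O(AR^\varepsilon)$ with $R=\Theta(t)$. This proves both lower bounds. The upper bounds follow from Theorem 2.9, and from Theorem 3.4 with $b=\lceil2^{31/\varepsilon}\rceil$. □

**Corollary 4.6.** *For $W\ge2$, the grid $\Gamma_m$ with any edge lengths in $[1,W]$ needs distortion $\Omega(\log m/\log W)$.*

**Proof.** We may assume $m\ge(100W)^2$, as the bound is otherwise trivial. Add a diagonal to each cell, with length equal to the distance between its ends, and divide all lengths by $2W$. This gives a mesh with the same distortion $\alpha$.

The sides of the grid form an $R$-frame with $R=(m-1)/(2W)$. Lemmas 2.6 and 2.7, with $s=R/2$, give an $r$-thick vertex for $r=R/18\ge\sqrt m$. Theorem 4.3 now yields
$$m^{c/(2\alpha)}\le10^4m^2/r^2=O(W^2).\qquad\square$$

Theorem 3.3 matches this bound for $m=b^k+1$ and $W=256^k$.

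**Remark.** Theorem 4.4 cannot follow from the presence of a grid minor alone. Take a spanning tree $T$ of $\Gamma_t$ with $\sum_{uv\in E}d_T(u,v)=O(t^2\log t)$ [1]. Replace each non-tree edge $uv$ by a path of $d_T(u,v)$ unit edges.

This planar graph has $O(t^2\log t)$ vertices and treewidth $t$. Deleting a random edge from each new path gives distortion at most 3, whereas a triangulation with these parameters needs $\Omega(\log t/\log\log t)$. Theorem 2.9 also fails for general planar graphs, by the series-parallel examples of [11].

## 5. The constant for the square grid

We now return to $\Gamma_m$ with unit lengths. For an edge $e=uv$, write $d_T(e)=d_T(u,v)$. Let $\theta=0.4263\ldots$ be the solution of
$$2\theta=\ln(1/\theta),$$
so that $1/(2\theta)>1.172$.

**Theorem 5.1.** *For every tree $T$ dominating $\Gamma_m$, the average of $d_T(e)$ over the edges of the grid is at least*
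$$\frac{\ln m}{2\theta}-O(\ln\ln m).$$
*Consequently, the same bound holds for $\alpha(\Gamma_m)$.*

**Proof.** Place the grid at integer points of the plane. The functions $x+y$ and $x-y$ are 1-Lipschitz on the grid vertices with respect to $d_T$. Extend each such function $f$ to $V(T)$ by $v\mapsto\min_u(f(u)+d_T(u,v))$, where $u$ ranges over the grid.

Since $|x|+|y|=\max\{|x+y|,|x-y|\}$, this places the vertices of $T$ in the plane, with $\ell_1$-distances at most tree distances. Draw the tree edges as segments, allowing crossings.

For a directed grid edge $e=uv$, let $C_e$ be the closed polygon formed by $e$ and the drawn tree path from $v$ to $u$. Its $\ell_1$-length is at most $1+d_T(e)$. Let $\omega_e$ be its winding number function. If $e$ runs counterclockwise around a square $Q$ of the grid, the tree paths cancel. So $\sum_{e\in\partial Q}\omega_e=1$ almost everywhere in $Q$.

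Put $r_0=\ln m$. For a cell $F$ and $r\in\mathbb Z+\frac12$ with $r\ge r_0$, let $Q(F,r)$ be the square of side $2r$ concentric with $F$. Call $(F,r)$ *admissible* if this square lies in the grid. For each such $r<m/2$ there are $(m-2r)^2$ admissible pairs. Hence
$$\sum_{(F,r)}\frac1r\sum_{e\in\partial Q(F,r)}\int_F\omega_e=\sum_r\frac{(m-2r)^2}r\ge m^2\bigl(\ln(m/r_0)-O(1)\bigr).\tag{5}$$

We bound the contribution of one undirected edge $e$ to the left side. Choose coordinates in which $e$ is vertical with its midpoint at the origin, and direct it upwards. For a cell $F$ with center $(\xi,\zeta)$, the edge lies on $\partial Q(F,r)$ exactly when $r=|\xi|$ and $|\zeta|<|\xi|$. It is traversed upwards exactly when $\xi<0$.

The contribution is therefore $-\int\omega_eg$. Here $g=1/\xi$ on the cells for which $|\zeta|<|\xi|$ and $(F,|\xi|)$ is admissible, and $g=0$ elsewhere.

Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to the cells with $|\zeta|\le\theta|\xi|$. Set $\theta'=\theta+1/(2r_0)$, and define
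$$\Phi(x,y)=-\int_0^yg_1(x,u)\,du,\qquad\Psi(x,y)=\int_0^xg_2(u,y)\,du-\theta'.$$
In any column of cells on which $g_1$ is not identically zero,
$$|\Phi|\le\frac{\theta|\xi|+1/2}{|\xi|}\le\theta'.$$

The integral in $\Psi$ is nonnegative, because $u\,g_2(u,y)\ge0$. It is at most the sum of $1/r$ over the half-integers $r\ge r_0$ with $|\zeta|<r<|\zeta|/\theta$. That sum is at most $1/r_0+\ln(1/\theta)=2\theta'$. So $|\Psi|\le\theta'$ as well.

Green's formula applies, by integration by parts along almost every horizontal and vertical line. It gives
$$\Bigl|\int\omega_eg\Bigr|=\Bigl|\oint_{C_e}\Phi\,dx+\Psi\,dy\Bigr|\le\theta'\bigl(1+d_T(e)\bigr).$$
Sum this over the fewer than $2m^2$ edges and compare with (5). Taking the expectation over $T$ gives the bound on $\alpha(\Gamma_m)$. □

The coefficient in the following upper bound is less than $1.404$. Like those of [1,18], the construction is recursive.

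**Theorem 5.2.** $\displaystyle\alpha(\Gamma_m)\le\frac{181}{72\ln6}\ln m+O(\ln\ln m)$.

**Proof.** A *drainage* of a rectangle of cells gives each cell an arrow across one of its sides, so that there are no directed cycles and exactly one arrow leaves the rectangle. The *basin* of a cell consists of that cell and all cells from which the arrows lead to it. The *cost* of the drainage is the sum of the perimeters of all basins.

By planar duality, the edges not crossed by arrows form a spanning tree $T$, and its fundamental cycles are the boundaries of the basins. So $\sum_ed_T(e)$ is at most the cost plus the number of edges.

A *$k$-rectangle* has $h$ rows and $s$ columns of cells, where $|h-6^k|\le2$ and $|s-3\cdot6^k|\le2$. We drain it through the end of a middle row, arbitrarily if $k=1$. For $k\ge2$, put $u=6^{k-1}$ and direct the arrows of the middle row along that row.

Divide the columns into 18 consecutive groups, as equally as possible. This gives 18 rectangles on each side of the middle row. Turned through a right angle, each is a $(k-1)$-rectangle. Drain them recursively into the middle row, using the same outlet column for the two rectangles of a group.

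The basin of the $x$th cell of the middle row has perimeter $2x+2$ before the first outlet, which is at $u/2+O(1)$. From then on its perimeter is $2x+2h+4y$, where $y\ge0$ is the number of columns by which the basin extends beyond that cell. Each group contributes $u^2/8+O(u)$ to the sum of the values $y$. The middle row therefore costs
$$(18u)^2+12u\cdot\frac{35u}2+18\cdot\frac{u^2}2+O(u)=543u^2+O(u).$$
The largest cost $c_k$ for a $k$-rectangle satisfies $c_k\le36c_{k-1}+543\cdot36^{k-1}+O(6^k)$. Hence $c_k\le(543k+O(1))\,36^{k-1}$.

Take $k=\lceil\log_6(m\ln m)\rceil$, and construct $T$ on the rectangle with $6^k\times3\cdot6^k$ cells. Place $\Gamma_m$ uniformly at random in this rectangle, and transpose it with probability $1/2$. The tree dominates every such copy.

There are $108\cdot36^{k-1}(1-O(1/\ln m))$ positions. So every edge of $\Gamma_m$ has expected tree distance at most
$$\frac{c_k+O(36^k)}{216\cdot36^{k-1}}\Bigl(1+O\bigl(1/\ln m\bigr)\Bigr)\le\frac{181}{72}k+O(1).\qquad\square$$

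## References

[1] N. Alon, R.M. Karp, D. Peleg, D. West, A graph-theoretic game and its application to the $k$-server problem, SIAM J. Comput. 24 (1995) 78–100.

[2] Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, in: Proc. 37th FOCS, 1996, pp. 184–193.

[3] I. Benjamini, A. Georgakopoulos, Triangulations of uniform subquadratic growth are quasi-trees, Ann. H. Lebesgue 5 (2022); arXiv:2106.06443.

[4] D.E. Carroll, A. Goel, Lower bounds for embedding into distributions over excluded minor graph families, in: Proc. 12th ESA, 2004; arXiv:0807.4582.

[5] D. Coudert, G. Ducoffe, N. Nisse, To approximate treewidth, use treelength!, SIAM J. Discrete Math. 30 (2016).

[6] Y. Dieng, C. Gavoille, On the tree-width of planar graphs, Electron. Notes Discrete Math. 34 (2009) 593–596.

[7] Y. Dourisboure, C. Gavoille, Tree-decompositions with bags of small diameter, Discrete Math. 307 (2007).

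[8] J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004) 485–497.

[9] C. Gartland, Hyperbolic metric spaces and stochastic embeddings, arXiv:2406.10986, 2024.

[10] C. Gartland, M. Ostrovskii, Lower estimates for $L_1$-distortion of transportation cost spaces, arXiv:2602.14852, 2026.

[11] A. Gupta, I. Newman, Y. Rabinovich, A. Sinclair, Cuts, trees and $\ell_1$-embeddings of graphs, Combinatorica 24 (2004) 233–269.

[12] E. Köhler, C. Liebchen, G. Wünsch, R. Rizzi, Lower bounds for strictly fundamental cycle bases in grid graphs, Networks 53 (2009).

[13] G. Konjevod, R. Ravi, F.S. Salman, On approximating planar metrics by tree metrics, Inform. Process. Lett. 80 (2001) 213–219.

[14] A. Kosowski, L. Viennot, Beyond highway dimension: small distance labels using tree skeletons, in: Proc. 28th SODA, 2017.

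[15] R. Krauthgamer, J.R. Lee, Algorithms on negatively curved spaces, in: Proc. 47th FOCS, 2006.

[16] J.R. Lee, A. Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005) 59–95.

[17] J.R. Lee, A. Sidiropoulos, On the geometry of graphs with a forbidden minor, in: Proc. 41st STOC, 2009.

[18] C. Liebchen, G. Wünsch, E. Köhler, A. Reich, R. Rizzi, Benchmarks for strictly fundamental cycle bases, in: Proc. 6th WEA, 2007.

[19] Á. Timár, Cutsets in infinite graphs, Combin. Probab. Comput. 16 (2007) 159–166.
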